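\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\FF}{\mathcal F}
\newcommand{\xx}{\mathbf x}
\newcommand{\zz}{\mathbf z}
\newcommand{\rep}{\mathbf x^{\rm rep}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{A Factor-Two Converse for Heterogeneous Distributed Storage Allocations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A file of unit size is MDS coded over $n$ nodes, and node $i$ survives independently with probability $p_i$. Ntranos, Caire and Dimakis proposed allocating storage by minimizing a Chernoff bound with a free parameter $t$. We ask how much storage any other allocation can save. When all $p_i>1/2$, their allocation, with a new explicit choice of $t$ and budget at most $2T+5$, fails no more often than the best allocation of budget $T\ge1$, for every $n$. The factor two is optimal: for each $T\ge2$ there are such systems in which budget $2T-3$ leaves the failure probability larger by an arbitrary factor, for every $t>0$. For arbitrary $p_i$, budget $2.32T+5$ suffices for the better of the Chernoff allocation and plain replication. The choice of $t$ matters: when $t$ is tuned to minimize the bound, a budget above $n-1$ can be needed to match the optimum of budget $2$.
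\end{abstract}

\section{Introduction}

Consider $n$ storage nodes with reliabilities $1>p_1\ge\dots\ge p_n>0$. A data collector reaches a random set $S\subseteq\{1,\dots,n\}$ that contains each node $i$ independently with probability $p_i$. We write $\PP$ for the law of $S$, and
$$r_i=\frac{p_i}{1-p_i},\qquad \ell_i=\ln r_i .$$
An allocation $\xx\in\mathbb R_+^n$ places $x_i$ units of MDS coded data on node $i$, and its budget is $\sum_ix_i$. The file has unit size, so it is lost exactly when $x(S)=\sum_{i\in S}x_i<1$. Let
$$\FF(\xx)=\{S: x(S)<1\},\qquad P_e(\xx)=\PP(\FF(\xx)).$$

Ntranos, Caire and Dimakis \cite{ncd} designed allocations for this model by minimizing large deviation bounds on $P_e$, and gave conditions under which $P_e\to0$ as $n\to\infty$. This leaves open whether another allocation could be equally reliable with far less storage.

We answer this question for their Chernoff relaxation. Suppose that all $p_i>1/2$, as in the closed-form analysis and the experiments of \cite{ncd}. Let $T\ge1$ and $n>2T+5$. Then no allocation of budget $T$ is more reliable than
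$$z_i=\min\Big\{1,\frac{\ln (Tr_i)}{t}\Big\},\quad\text{with $t$ set by }\sum_iz_i=2T+5,$$
which is a solution of the relaxation (Theorem~\ref{thm:main}). For $T\geq 2$, no choice of $t>0$ gives such a guarantee with budget $2T-3$ (Theorem~\ref{thm:tight}). The worst-case budget is therefore $2T+O(1)$. Theorem~\ref{thm:general} treats arbitrary $p_i$. Theorem~\ref{thm:rules} shows that the four specific allocations evaluated in \cite{ncd} have no guarantee independent of $n$.

\section{Optimization Problem}

Our benchmark is the value of the problem called $Q1$ in \cite{ncd},
$$P_e^*(T)=\min\Big\{P_e(\xx):\ \xx\in\mathbb R^n_+,\ \sum_ix_i\le T\Big\}.$$
Its Chernoff relaxation, with parameter $t$ and budget $B$, is
\begin{equation*}
\begin{aligned}
R2:\quad&\underset{\xx\in[0,1]^n}{\text{minimize}}&& t+\sum_{i=1}^n\ln\big(1+r_ie^{-tx_i}\big)\\
&\text{subject to:}&&\sum_{i=1}^nx_i=B .
\end{aligned}
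\end{equation*}
Let $t>0$ and $0<B<n$. By the KKT conditions derived in \cite{ncd}, a feasible $\xx$ solves $R2$ if and only if
\begin{equation}
x_i=\min\{1,(\ell_i-a)^+/t\},\quad i=1,\dots,n,
\label{kkt}
\end{equation}
for some real $a$, where $v^+=\max\{v,0\}$.

For equal $p_i$, Leong, Dimakis and Ho \cite{ldh} proved a lower bound on $P_e^*$ and compared it with uniform spreading. For unequal $p_i$ bounded away from zero, Daskalakis et al.\ \cite{dddms} found an allocation within an additive $\epsilon$ of $P_e^*$ in time ${\rm poly}(n)\,2^{{\rm poly}(1/\epsilon)}$. An additive guarantee says little when $P_e^*$ is much smaller than $\epsilon$. Problem $R2$ is an instance of the Bernstein approximation of a chance constraint \cite{ns}. For chance-constrained covering problems, Xie and Ahmed \cite{xa} gave a scheme that loses constant factors in both cost and failure probability. Our bounds lose nothing in failure probability, however small it is. We know of no earlier bound on the storage overhead of $R2$ that is uniform in $n$ and the $p_i$.

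The closest result in form is deterministic. If the sets that must be served are prescribed by a weighted threshold, then capped proportional shares cost at most twice the optimum, as Bachrach et al.\ \cite{cos} showed for weighted voting games. Here a competing allocation may fail on any family of sets of small enough total probability. Log-odds weights also appear in the optimal majority rule of Nitzan and Paroush \cite{np}.

\section{The Allocation and Its Reference Systems}

\subsection{A new choice of the parameter $t$}

Fix $U\ge1$, which will be $T$ or somewhat larger, and set
$$\theta=\frac1{U+1}\le\frac12,\qquad B=2U+5,\qquad m=\lfloor B\rfloor .$$
Let $\rep$ store one full copy on each of the first $\min\{m,n\}$ nodes. Call the system \emph{regular} if more than $B$ nodes have $p_i>\theta$, that is, $Ur_i>1$.

\begin{definition}
In a regular system, let
\begin{equation}
z_i=\min\{1,(\ln(Ur_i))^+/t\},
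\label{zdef}
\end{equation}
where $t>0$ is chosen so that $\sum_iz_i=B$. In any other system, let $\zz=\rep$.
\end{definition}

As $t$ grows, the sum in this definition falls continuously from a value above $B$ to zero. So $t$ exists and can be located by bisection. By (\ref{kkt}), the allocation (\ref{zdef}) solves $R2$ for this $t$.

\subsection{Changing the distribution}

As in hypothesis testing converses for channel coding \cite{ppv}, we move the comparison of two allocations to more convenient distributions.

\begin{lemma}[Neyman--Pearson]
\label{lem:np}
Let $\PP'$ be a distribution on sets, $\mathcal G$ a family of sets, and $c>0$. Suppose $\PP(S)\le c\PP'(S)$ for $S\in\mathcal G$ and $\PP(S)\ge c\PP'(S)$ for $S\notin\mathcal G$. Then $\PP(\FF)<\PP(\mathcal G)$ implies $\PP'(\FF)<\PP'(\mathcal G)$ for every family $\FF$.
\end{lemma}
\begin{proof}
Sum $(\mathbf 1_{\FF}-\mathbf 1_{\mathcal G})(\PP-c\PP')\ge0$ over all sets.
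\end{proof}

For a regular system and $s\in\mathbb R$, let $\PP_s$ be the product distribution under which node $i$ is reached with odds $e^{sz_i}/U$. Its access probability is $\theta f_i(s)$, where
$$f_i(s)=\frac{e^{sz_i}}{1-\theta+\theta e^{sz_i}} .$$
With $M(s)=\prod_i(1-\theta+\theta e^{sz_i})$ we have
\begin{equation}
\PP_s(S)=\PP_0(S)\,e^{sz(S)}/M(s).
\label{tilt}
\end{equation}
Write $w_i=\theta z_i$. Since $(\theta f_i)'=w_if_i(1-\theta f_i)$, every set function $k$ satisfies the Margulis--Russo formula
\begin{equation}
\frac{d}{ds}\EE_sk(S)=\EE_s\sum_{i\notin S}w_if_i(s)\big(k(S\cup\{i\})-k(S)\big).
\label{russo}
\end{equation}
Finally, put $\varphi(s)=\PP_s(\FF(\zz))$.

\begin{lemma}
\label{lem:compare}
Let the system be regular with $p_n\ge\theta$, and let $\xx$ be any allocation.
\begin{enumerate}
\item[(a)] If $P_e(\xx)<P_e(\zz)$, then $\PP_s(\FF(\xx))<\varphi(s)$ for all $s\le t$.
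\item[(b)] If $P_e(\xx)<P_e(\rep)$, then $\PP_t(\FF(\xx))<\PP_t(\FF(\rep))$.
\item[(c)] Under $\PP_t$, each node is reached with probability at least $p_n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $b_i=\ln(Ur_i)-tz_i$. Then $b_i\ge0$, and $b_i=0$ unless $z_i=1$. The ratio $\PP(S)/\PP_s(S)$ is proportional to
$$\exp\Big\{(t-s)z(S)+\sum_{i\in S}b_i\Big\}.$$
Sets in $\FF(\zz)$ contain no node with $z_i=1$. For $s\le t$ the expression is therefore at most $e^{t-s}$ on $\FF(\zz)$ and at least $e^{t-s}$ elsewhere. Lemma~\ref{lem:np} gives (a).

The nodes with $z_i=1$ are among the first $m$. For $s=t$ the expression thus equals $1$ on $\FF(\rep)$ and is at least $1$ elsewhere, which gives (b).

Under $\PP_t$, a node with $z_i<1$ has access probability $p_i$. Node $n$ is such a node, because $n>B$. Nodes with $z_i=1$ have larger access probability than node $n$. This gives (c).
\end{proof}

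\section{The Passage Time}

In this section the system is regular. We discard the nodes with $z_i=0$, which do not affect $\varphi$. The function $\varphi$ decreases from $1$ to $0$, so there is a real random variable $\tau$ with $\Pr[\tau>s]=\varphi(s)$. If nodes become available as $s$ grows, $\tau$ is the time at which $\zz$ first recovers the file. Our aim is to prove $\EE e^\tau\le1$.

Call $w_i$ the \emph{weight} of node $i$. The total weight is
$$\lambda=\theta B=2+3\theta .$$

\subsection{A reflection inequality}

For $0<y<B$, define
$$N(y)=\int_{\mathbb R}\frac{e^{sy}\,ds}{M(s)},\quad
N_i(y)=\int_{\mathbb R}\frac{e^{sy}\,ds}{M(s)(1-\theta+\theta e^{sz_i})}.$$
These integrals are finite, and $2\lambda\le B$. By H\"older's inequality $N$ is log-convex, and hence convex.

\begin{lemma}
\label{lem:reflect}
If $0<y\le y'$ and $y+y'\le2\lambda$, then $N(y')\le N(y)$ and $N_i(y')\le N_i(y)$ for all $i$.
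\end{lemma}
\begin{proof}
We have $M(s)e^{-\lambda s}=\prod_iq(sz_i)$, where $q(v)=(1-\theta)e^{-\theta v}+\theta e^{(1-\theta)v}$. For $v\ge0$,
$$q(v)-q(-v)=2\theta\sinh((1-\theta)v)-2(1-\theta)\sinh(\theta v)\ge0,$$
because $\sinh(v)/v$ is increasing and $\theta\le1/2$. Put $c=(y+y')/2\le\lambda$. It follows that $e^{cs}/M(s)\le e^{-cs}/M(-s)$ for $s\ge0$. Hence $N(y')-N(y)$, which equals
$$\int_0^\infty2\sinh\Big(\frac{y'-y}2s\Big)\Big[\frac{e^{cs}}{M(s)}-\frac{e^{-cs}}{M(-s)}\Big]ds,$$
is not positive. The function $N_i$ is $N$ for the system with node $i$ duplicated. That system has total weight at least $\lambda$, so the same proof applies.
\end{proof}

In particular, $N$ is nonincreasing on $(0,2]$. Therefore
$$D(v)=\frac{N(2-(1-\theta)(1-v))}{N(2)},\qquad 0\le v\le1,$$
is nonincreasing and at least $1$.

\subsection{Averages attached to a failing set}

Fix $S\in\FF(\zz)$. Let $\xi=1-z(S)\in(0,1]$ be the amount of missing data, and let $y=2-\xi$. Write $\av{\cdot}$ for the average over $s$ with density $e^{sy}/(M(s)N(y))$. Set
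$$a_i=\av{f_i},\qquad d_i=\av{f_i\cdot(\theta+(1-\theta)e^{-s})},\qquad\rho=\frac{\theta}{1-\theta}.$$

\begin{lemma}
\label{lem:av}
These averages have the following properties.
\begin{enumerate}
\item[(a)] For smooth $\psi$ with $\psi$ and $\psi'$ bounded, $\sum_iw_i\av{f_i\psi}=y\av\psi+\av{\psi'}$. In particular, $\sum_iw_ia_i=y$.
\item[(b)] $d_i\ge D(z_i)$ for all $i$.
\item[(c)] If $\xi\ge\frac12-3\theta$, then $a_i\le1$ for all $i$.
\item[(d)] If $z_i<\xi$, then $N(2)/N(y)\le1-(1-\rho)(1-a_i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The density has logarithmic derivative $y-\sum_iw_if_i$ and vanishes at $\pm\infty$. Integration by parts gives (a).

For (b), let $\zeta(v)=\ln(\theta+(1-\theta)e^{-v})$, so that $d_i=\av{e^{\zeta(s)-\zeta(sz_i)}}$. The function $\zeta(v)+(1-\theta)v$ is convex with its minimum at $0$. Its value at $s$ is thus at least its value at $sz_i$. With $b=(1-\theta)(1-z_i)$ this gives
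$$d_i\ge\av{e^{-bs}}=\frac{N(y-b)}{N(y)}\ge\frac{N(2-b)}{N(2)},$$
where the last step uses log-convexity and $y\le2$.

For the remaining parts, note that $a_i=N_i(y+z_i)/N(y)$ and
$$N(v)=(1-\theta)N_i(v)+\theta N_i(v+z_i).$$
In (c) we have $2y+z_i\le5-2\xi\le2\lambda$. Lemma~\ref{lem:reflect} gives $N_i(y+z_i)\le N_i(y)$, so $a_i\le1$.

In (d) we have $y+z_i\le2$. Lemma~\ref{lem:reflect} gives $N_i(2)\le N_i(y+z_i)$ and $N_i(2+z_i)\le N_i(y)$. Therefore
$$\frac{N(2)}{N(y)}\le(1-\theta)a_i+\theta\,\frac{1-\theta a_i}{1-\theta}=1-(1-\rho)(1-a_i).$$
\end{proof}

\subsection{An inequality for every failing set}

Choose $\mu\in(0,1]$ with
$$\sum_{i:z_i>\mu}w_i\le1\le\sum_{i:z_i\ge\mu}w_i,$$
and put $\gamma=\min\{2,D(\mu)\}\in[1,2]$. This number does not depend on $S$.

For $S\in\FF(\zz)$, the nodes whose arrival would complete the file form the set $C=\{i\notin S:z_i\ge\xi\}$. Define
$$A(S)=\sum_{i\in C}w_ia_i,\qquad\Delta(S)=\sum_{i\in C}w_id_i .$$

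\begin{lemma}
\label{lem:point}
Every $S\in\FF(\zz)$ satisfies
\begin{equation}
\gamma\,(A(S)-1)\le\Delta(S)-1 .
\label{point}
\end{equation}
\end{lemma}
\begin{proof}
Let $\beta$ be the weight of $C$. The weight of $S$ is $\theta(1-\xi)$, and we put $\beta_0=1-\theta(1-\xi)$. We start with two observations.

First, all $d_i\ge1$ by Lemma~\ref{lem:av}(b). The nodes of $C$ with $z_i\le\mu$ have total weight at least $\beta-1$, and for them $d_i\ge\gamma$. Thus
\begin{equation}
\Delta\ge\beta+(\gamma-1)(\beta-1)^+ .
\label{obs1}
\end{equation}
In particular, (\ref{point}) holds whenever $A\le\beta$.

Second, if $\xi\le\mu$, the nodes with $z_i\ge\xi$ have weight at least $1$, so $\beta\ge\beta_0$. Since $D$ is nonincreasing,
\begin{equation}
\beta<\beta_0\ \Longrightarrow\ \gamma\ge\min\{2,D(\xi)\}.
\label{obs2}
\end{equation}

If $\xi\ge\frac12-3\theta$, then $A\le\beta$ by Lemma~\ref{lem:av}(c), and we are done. Assume from now on that $\xi<\frac12-3\theta$. Let
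$$\delta=\max\big(\{0\}\cup\{1-a_i:z_i<\xi\}\big),\qquad\delta_0=\xi+\theta<\tfrac12,$$
and let $\delta_1=\min\{\delta,\delta_0\}$. We claim that
\begin{equation}
D(\xi)\ge1+\frac{\delta_1}{1-\delta_1}\cdot\frac{1-\delta_0}{\delta_0}.
\label{Dbound}
\end{equation}
Indeed, $N(2)/N(y)\le1-(1-\rho)\delta_1$ by Lemma~\ref{lem:av}(d), or by monotonicity of $N$ if $\delta=0$. As $\delta_1\le1-\delta_1$,
$$\frac{N(y)}{N(2)}-1\ge\frac{(1-\rho)\delta_1}{1-\delta_1+\rho\delta_1}\ge(1-2\theta)\frac{\delta_1}{1-\delta_1}.$$
Let $\kappa=(1-\theta)(1-\xi)/\xi\ge1$. Then $D(\xi)=N(2-\kappa\xi)/N(2)$, and convexity of $N$ yields
$$D(\xi)-1\ge\kappa\Big(\frac{N(y)}{N(2)}-1\Big)\ge\frac{(1-3\theta)(1-\xi)}{\xi}\cdot\frac{\delta_1}{1-\delta_1}.$$
The inequality $(1-3\theta)(1-\xi)/\xi\ge(1-\delta_0)/\delta_0$ rearranges to $(1-\xi)(\xi+\theta)\le1/3$. This holds because $\xi+\theta<(1+4\xi)/6$ and $(1-\xi)(1+4\xi)\le25/16$. The claim follows.

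\emph{Case 1: $\delta\le\delta_0$.} Every node outside $C\cup S$ has $z_i<\xi$, and so $a_i\ge1-\delta$. These nodes have total weight $1+3\theta+\beta_0-\beta$. By Lemma~\ref{lem:av}(a),
$$A\le2-\xi-(1-\delta)(1+3\theta)+(1-\delta)(\beta-\beta_0).$$
Since $1-2\xi\ge3\theta$,
$$(1-\delta)(1+3\theta)\ge(1-\xi-\theta)(1+3\theta)\ge(1-\xi)(1+\theta).$$
Consequently
$$A\le\beta_0+(1-\delta)(\beta-\beta_0).$$
If $\beta\ge\beta_0$, then $A\le\beta$ and (\ref{point}) holds. If $\beta<\beta_0$, then (\ref{obs2}), (\ref{Dbound}) and $\delta\le\delta_0<\frac12$ give $\gamma\ge1/(1-\delta)$. Also $A-1\le(1-\delta)(\beta-1)<0$, because $\beta_0\le1$. By (\ref{obs1}), $\gamma(A-1)\le\beta-1\le\Delta-1$.

\emph{Case 2: $\delta>\delta_0$.} Take $j$ with $z_j<\xi$ and $1-a_j=\delta$, so that $1-a_j>z_j$. The function $\psi=(f_j-a_j)/z_j$ is increasing, and $\av\psi=0$. For all $s$,
$$\frac{f_j-1}{1-\theta}=(1-e^{-sz_j})f_j\ge1-e^{-sz_j}\ge z_j(1-e^{-s}).$$
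The first inequality holds because $f_j-1$ has the sign of $s$, and the second holds by concavity in $z_j$. Thus
$$\psi\ge1+(1-\theta)(1-e^{-s})=2-\big(\theta+(1-\theta)e^{-s}\big),$$
and so $2a_i-d_i\le\av{f_i\psi}$ for every $i$. Each $\av{f_i\psi}$ is the covariance of two increasing functions, hence nonnegative. We may therefore extend the sum from $C$ to all nodes and apply Lemma~\ref{lem:av}(a):
\begin{align*}
2A-\Delta&\le\sum_iw_i\av{f_i\psi}=\av{\psi'}=\av{f_j-\theta f_j^2}\\
&\le a_j-\theta a_j^2\le1-\theta .
\end{align*}
The last step uses $a_j\le1$ and $\theta\le\frac12$. This proves (\ref{point}) with $2$ in place of $\gamma$.

If $\beta<\beta_0$, then $\gamma=2$ by (\ref{obs2}) and (\ref{Dbound}), and we are done. If $\beta\ge\beta_0$, then $\Delta\ge\beta\ge1-\theta$, so the last display gives $A\le\Delta$. This is (\ref{point}) with $1$ in place of $\gamma$. Since (\ref{point}) is linear in $\gamma$, it holds on all of $[1,2]$.
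\end{proof}

\subsection{Summing over the failing sets}

\begin{lemma}
\label{lem:tau}
$\EE e^\tau\le1$.
\end{lemma}
\begin{proof}
Let $I=\EE e^\tau$ and $\omega(S)=\PP_0(S)N(1+z(S))$. By (\ref{tilt}), for $S\in\FF(\zz)$ and $\psi\ge0$,
$$\int e^s\,\PP_s(S)\,\psi(s)\,ds=\omega(S)\av\psi,$$
where the average is the one attached to $S$. By (\ref{russo}), the density of $\tau$ is
$$-\varphi'(s)=\sum_{S\in\FF(\zz)}\PP_s(S)\sum_{i\in C}w_if_i(s),$$
where $C$ depends on $S$. With all sums taken over $\FF(\zz)$, we obtain
\begin{align*}
\sum\omega(S)&=\int e^s\varphi\,ds=I,\\
\sum\omega(S)A(S)&=-\int e^s\varphi'\,ds=I,\\
\sum\omega(S)\Delta(S)&=-\int(\theta e^s+1-\theta)\varphi'\,ds=\theta I+1-\theta .
\end{align*}
The first line shows that $I$ is finite. Multiplying (\ref{point}) by $\omega(S)$ and summing gives $0\le(1-\theta)(1-I)$.
\end{proof}

\section{Lower Bounds for All Allocations}

By Lemma~\ref{lem:compare}, an allocation that beats $\zz$ also beats it in every reference system with $s\le t$. An argument in the style of Wald's identity turns this into a bound on its budget.

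\begin{lemma}
\label{lem:wald}
Let the system be regular with $p_n\ge\theta$. If $\xx$ has budget at most $T$ and $P_e(\xx)<P_e(\zz)$, then
$$1\le T\ln(1+1/U)+\PP_t(\FF(\xx)).$$
\end{lemma}
\begin{proof}
Here all $n$ nodes are kept. Let $h(s)=\EE_s(1-x(S))^+$ and $u_i(s)=\ln(1+e^{sz_i}/U)$. Then $u_i'=w_if_i\geq 0$ and $u_i\ge\theta f_i$.

Adding node $i$ to $S$ lowers $(1-x(S))^+$ by at most $x_i$, and does so only if $S\in\FF(\xx)$. By (\ref{russo}) and Lemma~\ref{lem:compare}(a),
$$-h'(s)\le\sum_ix_iu_i'(s)\varphi(s)\qquad\text{for }s\le t .$$
Also $h(s)\ge1-\EE_sx(S)\ge1-\sum_ix_iu_i(s)$. Integrating from $-\infty$ to $t$ gives
$$1-h(t)\le\sum_ix_i\Big(u_i(-\infty)+\int_{\mathbb R}u_i'\varphi\,ds\Big)=\sum_ix_i\,\EE u_i(\tau).$$
The map $v\mapsto\ln(1+v^{z_i}/U)$ is concave and nondecreasing on $(0,\infty)$. Jensen's inequality and Lemma~\ref{lem:tau} give $\EE u_i(\tau)\le\ln(1+1/U)$. Finally, $h(t)\le\PP_t(\FF(\xx))$.
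\end{proof}

\subsection{Reliabilities above one half}

\begin{theorem}
\label{thm:main}
Let $T\ge1$ and $p_i>1/2$ for all $i$. The allocation $\zz$ with $U=T$ has budget $\min\{n,2T+5\}$, solves $R2$ for that budget and some $t>0$, and satisfies
$$P_e^*(T)\ge P_e(\zz).$$
\end{theorem}
\begin{proof}
If $n\le B$, then $\zz$ puts a full copy on every node. It is the only feasible point of $R2$ with budget $n$. It fails only on the empty set, as every allocation does.

If $n>B$, the system is regular and $p_n>\theta$. Suppose that some $\xx$ of budget at most $T$ has $P_e(\xx)<P_e(\zz)$. By Markov's inequality, Jensen's inequality for each node, and Lemma~\ref{lem:compare}(c),
$$\varphi(t)\le B\,\EE_tB^{-z(S)}\le B\prod_i\Big(\frac{1+1/B}2\Big)^{z_i}\le eB2^{-B}.$$
Since $B\ge7$, we have $eB(B-3)\le2^B$. Hence $\varphi(t)\le1/(2T+2)$, and Lemma~\ref{lem:compare}(a) gives $\PP_t(\FF(\xx))<1/(2T+2)$. The trapezoid bound on $\int_T^{T+1}dv/v$ gives
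$$T\ln(1+1/T)\le1-\frac1{2T+2}.$$
These two estimates contradict Lemma~\ref{lem:wald}.
\end{proof}

\subsection{Arbitrary reliabilities}

\begin{theorem}
\label{thm:general}
Let $T\ge1$, let the $p_i\in(0,1)$ be arbitrary, and take $U=T+\min\{0.16T,\,1/(2p_n)\}$. Then
$$P_e^*(T)\ge\min\{P_e(\zz),P_e(\rep)\},$$
and both allocations have budget at most
$$\min\{2.32T+5,\ 2T+5+1/p_n\}.$$
\end{theorem}
\begin{proof}
Let $p_*=\max\{\theta,p_n\}$. We first check that
\begin{equation}
T/U+(1-p_*)^m\le1 .
\label{cond}
\end{equation}
If $U=1.16T$, use $(1-\theta)^m\le e^{-2}<1-1/1.16$. Otherwise use $(1-p_n)^m\le e^{-2Tp_n}\le1/(1+2Tp_n)=1-T/U$.

Suppose that $\xx$ has budget at most $T$ and is strictly more reliable than both $\zz$ and $\rep$. Then $n>m$, since a full copy on every node cannot be beaten.

If the system is regular, raise each $p_i<\theta$ to $\theta$. This does not increase $P_e(\xx)$. It leaves $\zz$, $\rep$ and their failure probabilities unchanged, because neither uses these nodes. By Lemma~\ref{lem:compare}(b) and (c), $\PP_t(\FF(\xx))<(1-p_*)^m$. Lemma~\ref{lem:wald} now contradicts (\ref{cond}).

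If the system is not regular, then $v=p_{m+1}\le\theta=p_*$. Raise $p_i$ to $v$ for all $i>m$, which preserves $P_e(\xx)<P_e(\rep)$. Let $\PP'$ reach every node independently with probability $v$. The ratio $\PP/\PP'$ is constant on $\FF(\rep)$ and no smaller elsewhere. By Markov's inequality and Lemma~\ref{lem:np},
$$1-Tv\le\PP'(\FF(\xx))<(1-v)^m .$$
However, $Tv+(1-v)^m$ is convex in $v$, equals $1$ at $v=0$, and is at most $1$ at $v=\theta$ by (\ref{cond}). This is a contradiction.
\end{proof}

\section{Worst-Case Systems}

In this section $B$ denotes an arbitrary budget. Both constructions use nodes whose reliabilities are very close to one.

\subsection{No choice of $t$ improves the factor two}

\begin{theorem}
\label{thm:tight}
Let $T\ge2$, $0<B<\lfloor2T\rfloor-2$ and $K\ge1$. There is a system with all $p_i>1/2$ in which $P_e(\xx)\ge K P_e^*(T)$ for every allocation of budget at most $B$ of the form
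$$x_i=\min\{1,\chi(\ell_i)^+\},\qquad\chi\text{ concave}.$$
This covers the solutions of $R2$ for all $t>0$. The same bound holds for replication on the most reliable nodes with budget at most $B$.
\end{theorem}

The loss comes from shares just below one, which are worth no more than half shares. The same effect is behind the factor two in \cite{cos}. Two extra nodes force it on every concave rule.

\begin{proof}
Let $n=\lfloor2T\rfloor-1\ge3$. Choose $\eta\in(0,1)$ with $(n-1)(1-\eta)>B$, and choose $L$ with $e^{\eta L}\ge nK$. Set
$$\ell_1=(1+\eta)L,\quad\ell_2=\dots=\ell_{n-1}=L,\quad\ell_n=\eta L .$$
Note that $\PP(S)=\PP(\emptyset)\exp\sum_{i\in S}\ell_i$.

The allocation $(1,\frac12,\dots,\frac12)$ has budget $(n+1)/2\le T$. It fails only on $\emptyset$ and on the singletons $\{i\}$ with $i\ge2$. Hence $P_e^*(T)\le ne^L\PP(\emptyset)$.

The set $\{1\}$ and the sets $\{i,n\}$ with $1<i<n$ each have probability $e^{(1+\eta)L}\PP(\emptyset)\ge KP_e^*(T)$. It suffices to show that $\xx$ fails on one of them. Replication uses at most $n-2$ nodes, so it fails on $\{n-1,n\}$.

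Suppose that a concave rule fails on none of these sets. Then $\chi(\ell_1)\ge1$ and $x_2+x_n\ge1$. If $x_2<1$, then $\chi(\ell_n)>0$. Since $\ell_2=(1-\eta)\ell_1+\eta\ell_n$, concavity then gives $\chi(\ell_2)\ge1-\eta$. In either case $x_i\ge1-\eta$ for all $i<n$, and the budget exceeds $B$.
\end{proof}

Theorem~\ref{thm:tight} applies to $B=2T-3$. For $T\ge2$ and all $p_i>1/2$, the worst-case budget that $R2$ needs in order to match $P_e^*(T)$ therefore lies between $2T-3$ and $2T+5$. We have not optimized the additive constant, which dominates for small $T$. For unrestricted $p_i$, with replication also allowed, our results place the leading constant between $2$ and $2.32$ and do not determine it.

\subsection{Tuning the bound can lose a factor of order $n$}

Four allocations of budget $B$ are evaluated in \cite{ncd}.
\begin{enumerate}
\item \emph{Maximal spreading} sets $x_i=B/n$.
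\item \emph{Chernoff closed-form} sets $x_i=B\ell_i/\sum_j\ell_j$.
\item \emph{Hoeffding} maximizes $(\sum_ip_ix_i-1)/\|\xx\|_2$ over allocations of budget at most $B$.
\item \emph{Chernoff iterative} minimizes the objective of $R2$ alternately in $t\ge0$ and in $\xx$. We take its output to be any fixed point. This includes any joint minimizer.
\end{enumerate}

\begin{theorem}
\label{thm:rules}
For every $n\ge3$ and $K\ge1$ there is a system of $n$ nodes with all $p_i>1/2$ in which each of these four allocations, for every budget $B\le n-1$, has $P_e\ge KP_e^*(2)$.
\end{theorem}
\begin{proof}
Take $p_3=\dots=p_n=1-\frac1{4n}$, $r_2=K(4n)^n$ and $\ell_1=3n\ell_2$. Replication on the first two nodes gives $P_e^*(2)\le(1-p_1)(1-p_2)$. For $i\in\{1,2\}$,
$$\PP(\{i\})=r_i(4n)^{2-n}(1-p_1)(1-p_2)\ge KP_e^*(2).$$
It is thus enough to show that $\min\{x_1,x_2\}<1$, and we may assume $2\le B\le n-1$.

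The first allocation has $x_2=B/n<1$. The second has $x_2\le B\ell_2/\ell_1<1$.

The Hoeffding objective increases when $\xx$ is scaled up, so the whole budget is used. Its numerator is then $\sum_i(p_i-1/B)x_i$, with positive coefficients. By Cauchy--Schwarz, $x_i$ is proportional to $p_i-1/B$. Using $B\ge2$,
$$x_2\le\frac Bn\cdot\frac{1-1/B}{p_n-1/B}\le\frac{1-1/n}{1-1/(2n)}<1 .$$

For the fourth allocation, let $\sigma(v)=1/(1+e^{-v})$. The derivative of the objective in $t$ is $1-\sum_ix_i\sigma(\ell_i-tx_i)$. It is negative at $t=0$, so a fixed point has $t>0$ and
\begin{equation}
\sum_ix_i\sigma(\ell_i-tx_i)=1 .
\label{stat}
\end{equation}
Suppose $x_1=x_2=1$. By (\ref{kkt}), $x_3=\dots=x_n=\frac{B-2}{n-2}\le1-\frac1n$. Moreover $\ell_2-a\ge t$ and $\ell_3-a\le tx_3$. Subtracting gives $t/n\le\ell_2-\ell_3$, so $t\le n\ell_2$. The first two terms of (\ref{stat}) then add up to at least $\sigma(2n\ell_2)+\sigma(-n\ell_2)>1$, a contradiction.
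\end{proof}

On these same systems, Theorem~\ref{thm:main} shows that $R2$ with the choice of $t$ in (\ref{zdef}) matches $P_e^*(2)$ with budget $9$, for every $n>9$.

\end{document}
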